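# Generalized Bayes Factors for Misspecified Quantile Moment Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies generalized Bayes factors built from GMM and generalized empirical likelihood criteria for instrumental quantile regression when the moment conditions may be false. We assume i.i.d. data, bounded regressors and instruments, a smooth conditional density, and a well identified, nondegenerate pseudo-true value. The log Bayes factor then equals the maximized criterion minus $d\log(\sqrt T+J)$, up to a term bounded in probability, where $d$ is the number of parameters and $J$ is the overidentification statistic. The degree of misspecification may vary arbitrarily with the sample size $T$. Under fixed misspecification the BIC penalty doubles, and the quasi-posterior has width $1/T$ around an estimator whose error is of order $T^{-1/3}$. Posterior odds between two nested models that fit equally well then select the larger one with probability tending to one. The reversal occurs when the misspecification passes the order $T^{-1/4}(\log T)^{3/4}$.

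*JEL Classification:* C11; C14; C52

*Keywords: Generalized Bayes factor, Misspecification, Instrumental quantile regression, BIC*

## 1 Introduction

Discontinuous estimation criteria are hard to maximize, and it is common to integrate them instead. Treating the criterion as a log likelihood gives a quasi-posterior for estimation and a generalized Bayes factor for model comparison. Hong and Preston (2005) show that this Bayes factor is asymptotically equivalent to the BIC whenever the criterion has a local quadratic expansion. They conclude that posterior odds favor parsimony among nested models, but not reliably among nonnested ones.

Their framework is designed to accommodate both nonsmooth criteria and misspecified models, and instrumental quantile regression is one of its motivating examples. In that example, however, the two features interact. When an overidentifying restriction is false, the jumps of the sample moments enter the criterion at first order and the quadratic expansion fails. This paper asks what the Bayes factor then penalizes.

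We work with i.i.d. data and bounded regressors and instruments, under the smoothness, identification and nondegeneracy conditions of Section 3. For a GMM or generalized empirical likelihood (GEL) criterion $\hat Q$ with $d$ parameters and overidentification statistic $J=-2\max\hat Q$, we prove

$$\log\int e^{\hat Q(\beta)}\pi(\beta)\,d\beta=\max_\beta\hat Q(\beta)-d\log\big(\sqrt T+J\big)+O_p(1). \tag{1.1}$$

The formula holds whether the model is correct, false by a fixed amount, or anywhere in between. The penalty per parameter is $\frac12\log T$ as long as $J=O_p(\sqrt T)$, and it rises to $\log T$ under fixed misspecification. Behind (1.1) is the fact that the quasi-posterior has width $1/(\sqrt T+J)$. Once $J$ is large relative to $\sqrt T$, worse specification produces narrower credible intervals, and their coverage of the pseudo-true value tends to zero.

A second result concerns nested models with the same pseudo-true value. The heavier penalty does not preserve parsimony, because a redundant parameter gains more by fitting the jumps than it loses through (1.1). Under fixed misspecification, the log posterior odds in favor of the *larger* model diverge at rate $T^{1/3}$. We locate the order of misspecification at which the preference reverses, and give a penalty that restores parsimony in these comparisons.

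The closest work on the estimator is Hong and Li (2023). They show that misspecified GMM with such moments has the cube root asymptotics of Kim and Pollard (1990); see also Kang, Lee and Song (2025). Jun, Pinkse and Wan (2015) study Laplace-type estimators in cube root problems. These results describe the criterion on the scale $T^{-1/3}$. Under fixed misspecification, the integral in (1.1) is determined on the much finer scale $1/T$, around a random point, where weak convergence on the coarser scale gives no information. The expansions of Chernozhukov and Hong (2003), Li and Jiang (2016) and Chib, Shin and Simoni (2018) concern locally quadratic criteria. A $1/T$ scale is also familiar from likelihoods with jumps (Chernozhukov and Hong (2004)), but there the estimator itself converges at that rate.

The main technical step controls the near maximizers of a rough random function of several variables with an essentially arbitrary drift. In one dimension, localization in a random walk potential goes back to Golosov (1984), but path decompositions are not available when $d>1$. We borrow from Molchan (1999) the idea of comparing the event that a given point is nearly maximal with the location of the maximum; see Aurzada and Helmer (2026) for recent work in that line. We combine it with a recursion across scales that loses only constant factors, and with the coupling method of Chatterjee (2019) for anticoncentration.

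Section 2 introduces the criteria and Section 3 gives the expansion. Section 4 treats nested model selection and credible intervals. Section 5 contains examples and Section 6 concludes. Proofs are in the appendices.

## 2 Quantile Moment Criteria

The observations $Y_t=(y_t,x_t,z_t)$, $t=1,\ldots,T$, are i.i.d., with $x_t\in\mathbb R^d$ and $z_t\in\mathbb R^r$. Their law may depend on $T$. For a fixed $\tau\in(0,1)$, the model of Chernozhukov and Hansen (2005) asserts that

$$m(Y_t,\beta)=(1\{y_t\le x_t'\beta\}-\tau)z_t$$

has mean zero for some $\beta\in\mathcal B$. We do not assume that this is true.

GMM and GEL can be treated together by writing the criterion in saddle point form:

$$\hat Q(\beta,\lambda)=\sum_{t=1}^T\psi\big(\lambda,z_t,1\{y_t\le x_t'\beta\}\big),\qquad \hat Q(\beta)=\min_{\lambda\in\Lambda}\hat Q(\beta,\lambda).$$

Section 5 lists the usual choices of $\psi$. Since $\hat Q(\beta)$ takes finitely many values, it has a maximizer $\hat\beta$. Put $J=-2\hat Q(\hat\beta)$.

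Let $Q(\beta,\lambda)=E\hat Q(\beta,\lambda)/T$, let $\lambda(\beta)$ minimize it over $\Lambda$, and set $Q(\beta)=Q(\beta,\lambda(\beta))$. The pseudo-true value $\beta_0$ maximizes $Q(\beta)$. We measure misspecification by

$$\kappa=|\lambda_0|,\qquad\lambda_0=\lambda(\beta_0).$$

Under the assumptions below, $\kappa$ has the same order as $|Em(Y_t,\beta_0)|$. When $\beta$ crosses the hyperplane $y_t=x_t'\beta$, the function $\hat Q(\cdot,\lambda)$ jumps by

$$\zeta(\lambda,z_t)=\psi(\lambda,z_t,1)-\psi(\lambda,z_t,0).$$

At $\lambda_0$ these jumps have size of order $\kappa$.

A move of length $|u|$ crosses about $T|u|$ hyperplanes. Informally, therefore,

$$\hat Q(\beta_0+u)-\hat Q(\beta_0)\approx\underbrace{-\tfrac12Tu'\mathcal Au}_{\text{curvature}}+\underbrace{O_p(\sqrt T|u|)}_{\text{score}}+\underbrace{O_p(\kappa\sqrt{T|u|})}_{\text{jumps}},$$

where $\mathcal A=-\nabla^2Q(\beta_0)$. The last term is absent from a quadratic expansion. It suggests the three quantities

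$$s=\sqrt T\kappa^2,\qquad R=\frac{(1+s)^{1/3}}{\sqrt T},\qquad\rho=\frac1{\sqrt T(1+s)}.$$

The jumps dominate the score when $s$ is large. The radius $R$ is the distance beyond which curvature dominates both. The radius $\rho$ will turn out to be the distance from $\hat\beta$ over which the criterion changes by an amount of order one.

## 3 Generalized Bayes Factors

Following Hong and Preston (2005), define the generalized Bayes factor and its GEL version by

$$BF=\int e^{\hat Q(\beta)}\pi(\beta)\,d\beta,\qquad GELBF=\int\frac{\pi(\beta)\,d\beta}{\int e^{-\hat Q(\beta,\lambda)}\phi(\lambda)\,d\lambda}.$$

The quasi-posterior has density $e^{\hat Q(\beta)}\pi(\beta)/BF$. Throughout, $c$ and $C$ are positive constants that do not depend on $T$ and may change between occurrences. We write $a_T\asymp_pb_T$ if $a_T/b_T$ is positive with probability tending to one and both it and its reciprocal are $O_p(1)$.

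**ASSUMPTION 1** *The sets $\mathcal B$ and $\Lambda$ are fixed, compact and convex, and $0$ is interior to $\Lambda$. The prior densities $\pi$ and $\phi$ lie between $c$ and $C$ on these sets. We have $|x_t|\le1$, $|z_t|\le C$ and $Ez_tz_t'\ge cI$. The function $\psi$ is three times continuously differentiable in $\lambda$, with derivatives bounded by $C$, and for $i=0,1$,*

$$\psi(0,z,i)=0,\qquad\nabla_\lambda\psi(0,z,i)=(i-\tau)z,\qquad\nabla^2_\lambda\psi(\lambda,z,i)\ge c\,zz'.$$

**ASSUMPTION 2** *Given $(x_t,z_t)$, the outcome has a density $f(y|x,z)$ that is twice continuously differentiable in $y$. The density and these derivatives are bounded by $C$. There is a constant $\underline f>0$ such that $f(y|x,z)\ge\underline f$ whenever $|y-x'\beta_0|\le c$.*

**ASSUMPTION 3** *The balls of radius $c$ around $\beta_0$ and $\lambda_0$ lie in $\mathcal B$ and $\Lambda$. For all $\beta\in\mathcal B$, $Q(\beta)\le Q(\beta_0)-c|\beta-\beta_0|^2$. Moreover,*

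$$E\big[\zeta(\lambda_0,z_t)^2x_tx_t'\big]\ge c\kappa^2I.$$

**Remark:** The bound $|x_t|\le1$ is a normalization of bounded regressors. The last condition of Assumption 3 says that misspecification creates jumps in every direction of the parameter space. It holds trivially when $\kappa=0$. No condition is placed on how $\kappa$ varies with $T$.

The first theorem describes the criterion around its own maximizer.

**THEOREM 1** *Under Assumptions 1–3, for every $\gamma\in(0,1/2)$,*

$$\sup_{|\beta-\hat\beta|\le\rho}\big\{\hat Q(\hat\beta)-\hat Q(\beta)\big\}=O_p(1), \tag{3.1}$$

$$\sup_{\beta\in\mathcal B}\Big\{\big(|\beta-\hat\beta|/\rho\big)^\gamma-\big[\hat Q(\hat\beta)-\hat Q(\beta)\big]\Big\}=O_p(1). \tag{3.2}$$

Statement (3.1) says that the maximum is not an isolated spike. Statement (3.2) says that no distant peak competes with it. Together they take the place of the Laplace approximation.

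**THEOREM 2** *Under Assumptions 1–3, $\sqrt T+J\asymp_p1/\rho$, and*

$$\log BF=\hat Q(\hat\beta)-d\log(\sqrt T+J)+O_p(1),$$

$$\log GELBF=\hat Q(\hat\beta)+\frac r2\log T-d\log(\sqrt T+J)+O_p(1).$$

*For every $\gamma\in(0,1/2)$, the quasi-posterior density of $v=(\beta-\hat\beta)/\rho$ is at most $O_p(1)e^{-|v|^\gamma}$, uniformly in $v$.*

The difference between $\log BF$ and the BIC value $\hat Q(\hat\beta)-\frac d2\log T$ is thus $-d\log(1+s)+O_p(1)$. It is bounded in probability if and only if $\kappa=O(T^{-1/4})$. Under fixed misspecification, the coefficient of $\log T$ in $\log GELBF$ is $(r-2d)/2$ instead of $(r-d)/2$. It no longer counts overidentifying restrictions. None of this contradicts Theorem 1 of Hong and Preston (2005), whose Assumption 3 fails when $s\to\infty$.

The idea of the proof is as follows. Suppose that $s$ is large, and that the criterion comes within $K$ of its maximum near a point $\beta$. About $K^2/\kappa^2$ hyperplanes pass within distance $K^2\rho$ of that point. Moving about $K/\kappa$ of them raises the criterion near $\beta$ by a multiple of $K$, and changes the likelihood of the sample by only a moderate factor. So being near the maximum should be no more likely, up to a constant, than being the maximum. Only one neighborhood can hold the maximum, and integration over $\beta$ then bounds the volume of the near maximizers.

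The difficulty is that, given near maximality, the nearby hyperplanes might already be unusually favorable. Appendix A bounds that case by the same quantity at a larger scale and solves the resulting inequality.

## 4 Model Selection and Credible Intervals

### 4.1 Nested models

Let $\mathcal V$ be a fixed linear subspace of dimension $k<d$. The restricted model uses the same criterion on $\mathcal B\cap\mathcal V$, with a prior density between $c$ and $C$ (a point mass if $k=0$). Both models have fixed positive prior probabilities. Let $OR$ be the posterior odds in favor of the larger model, computed from either $BF$ or $GELBF$, and let

$$LR=\hat Q(\hat\beta)-\max_{\mathcal B\cap\mathcal V}\hat Q.$$

If $\beta_0\in\mathcal V$, the two models fit equally well, and parsimony calls for the restricted one.

**THEOREM 3** *Suppose that Assumptions 1–3 hold and $\beta_0\in\mathcal V$. Then*

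$$\log OR=LR-(d-k)\log(\sqrt T+J)+O_p(1).$$

*We have $LR=O_p((1+s)^{2/3})$, and $LR\asymp_ps^{2/3}$ if $s\to\infty$. Consequently, with $\kappa^*_T=T^{-1/4}(\log T)^{3/4}$:*

1. *If $\kappa/\kappa_T^*\to0$, the posterior probability of the restricted model tends to one in probability.*
2. *If $\kappa/\kappa_T^*\to\infty$, the posterior probability of the larger model tends to one in probability, and $\log OR\asymp_pT^{1/3}\kappa^{4/3}$.*

The theorem also applies to criteria of the form $\max\hat Q-\dim\cdot\,C_T$. They select the restricted model with probability tending to one if $C_T/(1+s)^{2/3}\to\infty$. They select the larger one if $s\to\infty$ and $C_T=o(s^{2/3})$.

Under fixed misspecification the dividing order is $T^{1/3}$. This lies strictly between the requirement $C_T\to\infty$ that Hong and Preston (2005) give for regular nested models and the requirement $C_T/\sqrt T\to\infty$ for nonnested ones (see also Sin and White (1996)). The feasible penalty

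$$C_T=(1+J^2/T)^{1/3}\log T$$

selects the restricted model under the conditions of Theorem 3, whatever the sequence $\kappa$. It has the order of the BIC penalty when $s$ is bounded, and it is always $o_p(T)$.

### 4.2 Credible intervals

The quasi-posterior narrows as misspecification grows, while the estimator becomes less precise.

**THEOREM 4** *Suppose that Assumptions 1–3 hold and $T^{1/4}\kappa\to\infty$. Fix a vector $a\ne0$ and a level in $(0,1)$. The equal-tailed quasi-posterior interval for $a'\beta$ has length $\asymp_p1/(T\kappa^2)$, whereas*

$$|a'(\hat\beta-\beta_0)|\asymp_p(\kappa^2/T)^{1/3}.$$

*The probability that the interval contains $a'\beta_0$ tends to zero.*

## 5 Examples

### 5.1 GMM

For a fixed positive definite matrix $W$, take

$$\psi=(i-\tau)\lambda'z+\tfrac12\lambda'W^{-1}\lambda.$$

If $\Lambda$ is a large ball, then $\hat Q(\beta)=-\frac T2\bar m(\beta)'W\bar m(\beta)$, where $\bar m$ is the sample mean of $m$.

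Now replace the quadratic term by $\frac12\tau(1-\tau)(\lambda'z)^2$. With probability tending to one, this gives GMM with the usual weight $[\tau(1-\tau)T^{-1}\sum z_tz_t']^{-1}$. In both cases $\zeta(\lambda,z)=\lambda'z$, and the nondegeneracy condition reads $E[(\lambda_0'z_t)^2x_tx_t']\ge c\kappa^2I$.

### 5.2 Generalized empirical likelihood

Take $\psi=\omega((i-\tau)\lambda'z)$. Exponential tilting has $\omega(v)=e^v-1$. Empirical likelihood has $\omega(v)=-\log(1-v)$, with $\Lambda$ chosen so that $1-v$ stays bounded away from zero. In both cases $|\zeta(\lambda,z)|$ has the order of $|\lambda'z|$, so the nondegeneracy condition takes the same form as for GMM.

### 5.3 An irrelevant regressor

Let $\sigma_1$ and $\sigma_2$ be independent fair random signs, and let $\varepsilon$ be an independent standard normal variable. Set

$$y=\vartheta\sigma_1+\varepsilon,\qquad x=(1,\sigma_2)'/\sqrt2,\qquad z=(1,\sigma_1,\sigma_2)'.$$

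Use GMM with $\tau=1/2$, $W=4I$ and $\mathcal B=[-1,1]^2$. The instrument $\sigma_1$ is invalid when $\vartheta\ne0$, and the regressor $\sigma_2$ is pure noise.

By symmetry $Q$ is even, so $\nabla Q(0)=0$. At $\vartheta=0$ it has a unique and nondegenerate maximum at zero. By continuity the same holds, uniformly, for small $|\vartheta|$. Also $\kappa=4|\Phi(\vartheta)-1/2|$ and $\lambda_0'z=\pm\kappa\sigma_1$. Assumptions 1–3 therefore hold.

For every sufficiently small fixed $\vartheta\ne0$, Theorem 3 shows that the posterior probability of including $\sigma_2$ tends to one.

## 6 Conclusion

For the quantile moment criteria studied here, the generalized Bayes factor charges $\log(\sqrt T+J)$ per parameter. It agrees with the BIC up to a bounded term exactly when the misspecification is $O(T^{-1/4})$. Beyond that order, credible intervals lose all coverage. A logarithmic factor further on, posterior odds begin to prefer redundant parameters. The ratio $J/\sqrt T$ indicates which regime applies.

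We have not identified the limit law of the bounded remainder in (1.1). Dependent data, unbounded instruments and weight matrices that depend on a preliminary estimate of $\beta$ are also not covered.

## A Proof of Theorem 1

We use the following maximal inequality (Pollard (1990), Section 7). Let $g_t(\theta)$, $t\le T$, be independent processes with envelopes $F_t$. Suppose that for all weights $\alpha_t\ge0$, the vectors $(\alpha_tg_t(\theta))_{t\le T}$ can be covered by $C\epsilon^{-C}$ balls of radius $\epsilon|(\alpha_tF_t)_{t\le T}|$, for $0<\epsilon\le1$. Then for $q\ge1$,

$$E\sup_\theta\Big|\sum_t\big(g_t(\theta)-Eg_t(\theta)\big)\Big|^q\le C_q\,E\Big(\sum_tF_t^2\Big)^{q/2}. \tag{A.1}$$

Every class used below is built from finitely many sums and products of half-space indicators and Lipschitz functions of a finite dimensional parameter. For the latter, the Lipschitz constant times the diameter of the parameter set is at most a constant times the envelope. The covering condition therefore holds.

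### A.1 Localization

The function $Q(\beta,\cdot)$ is strongly convex, and its gradient is Lipschitz in $\beta$. Hence $\lambda(\beta)$ is Lipschitz. On a fixed ball around $\beta_0$ it is interior to $\Lambda$. There, the implicit function and envelope theorems show that $Q(\beta)$ has bounded derivatives up to third order, with $\nabla Q(\beta_0)=0$. Since $Q(\beta_0,0)=0$, strong convexity and smoothness give $c\kappa^2\le-Q(\beta_0)\le C\kappa^2$.

Write $u=\beta-\beta_0$ and define

$$\mathbb G(\beta,\lambda)=\hat Q(\beta,\lambda)-TQ(\beta,\lambda),\qquad Z(\beta,\lambda)=\mathbb G(\beta,\lambda)-\mathbb G(\beta_0,\lambda),\qquad Z(\beta)=Z(\beta,\lambda_0).$$

Thus $Z(\beta,\lambda)$ is the centered sum of the terms $\zeta(\lambda,z_t)(1\{y_t\le x_t'\beta\}-1\{y_t\le x_t'\beta_0\})$. When $|u|\le\delta$, these vanish unless $|y_t-x_t'\beta_0|\le\delta$. By (A.1), $\sup|\nabla_\lambda\mathbb G|=O_p(\sqrt T)$, and

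$$E\sup_{|u|\le\delta}|Z(\beta)|\le C\kappa\sqrt{T\delta},\qquad E\sup_{|u|\le\delta,\,\lambda\in\Lambda}|\nabla_\lambda Z(\beta,\lambda)|\le C\sqrt{T\delta}. \tag{A.2}$$

Let

$$H(\beta)=\hat Q(\beta,\lambda(\beta)).$$

Unlike $\hat Q(\beta)$, this is a sum of i.i.d. terms. With probability tending to one, $\nabla_\lambda^2\hat Q\ge cTI$ everywhere. The first order condition for $\lambda(\beta)$ then gives

$$\hat Q(\beta,\lambda)-H(\beta)\ge-|\nabla_\lambda\mathbb G(\beta,\lambda(\beta))|\,|\lambda-\lambda(\beta)|+\tfrac12cT|\lambda-\lambda(\beta)|^2.$$

So the sample minimizer $\hat\lambda(\beta)$ is within $O_p(T^{-1/2})$ of $\lambda(\beta)$, uniformly in $\beta$, and

$$\sup_{\mathcal B}|H-\hat Q|=O_p(1). \tag{A.3}$$

Since $\lambda(\cdot)$ is Lipschitz, it follows that, uniformly on $\mathcal B$,

$$\hat Q(\beta)-\hat Q(\beta_0)=T[Q(\beta)-Q(\beta_0)]+Z(\beta)+O_p(1+\sqrt T|u|). \tag{A.4}$$

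Apply (A.2) with $\delta=2^jR$ and sum over $j\ge0$. Using $\kappa^2\le TR^3$, we obtain $\sup|Z(\beta)|/(R+|u|)=O_p(TR)$. Since also $\sqrt TR\ge1$,

$$\hat Q(\beta)-\hat Q(\beta_0)=T[Q(\beta)-Q(\beta_0)]+O_p(TR)(R+|u|). \tag{A.5}$$

Hence, with probability arbitrarily close to one for $M$ large,

$$\hat Q(\beta)\le\hat Q(\beta_0)-cT|u|^2\qquad\text{for all }|u|\ge MR. \tag{A.6}$$

In particular,

$$\hat\beta-\beta_0=O_p(R),\qquad\hat Q(\hat\beta)-\hat Q(\beta_0)=O_p(TR^2)=O_p\big((1+s)^{2/3}\big). \tag{A.7}$$

On the event (A.6), a point with $|u|\ge MR$ satisfies $|\beta-\hat\beta|\le2|u|$. Since $T^2R^3=1/\rho$, it also satisfies $T|u|^2\ge(|u|/\rho)^{1/2}$. This proves (3.2) outside the ball $|u|\le MR$.

By passing to subsequences, we may assume that $s$ is bounded or tends to infinity. If $s$ is bounded, then $R$ and $\rho$ both have order $T^{-1/2}$. By (A.5), $\hat Q$ varies by $O_p(1)$ on each ball $|u|\le MR$, and the theorem follows. For the rest of this appendix, $s\to\infty$.

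### A.2 A local change of the sample

Put $\xi_t=\zeta(\lambda_0,z_t)/\kappa$, which is bounded. By Assumption 3, there are constants $A\ge2$ and $c_1>0$ such that

$$E\big[|\xi_t|1\{|x_t'v|>2/A\}\big]\ge c_1\qquad\text{for all unit vectors }v. \tag{A.8}$$

Let $D$ be the closed ball of radius $\eta\kappa$ around $\beta_0$. Choose the constant $\eta$ small enough that $D\subset\mathcal B$ and the following hold:

- $|\zeta(\lambda(b),z_t)-\kappa\xi_t|\le c_1\kappa/16$ for all $b\in D$;
- the event $|y_t-x_t'\beta_0|\le3\eta\kappa$ has probability at most $1/2$, and $f\ge\underline f$ on it.

For $K\ge1$, define

$$w=w(K)=\frac{K^2}{T\kappa^2},\qquad\text{so that }\kappa\sqrt{Tw}=K.$$

For $\beta\in D$, let

$$\mathcal I=\{b\in D:|b-\beta|<w\},\qquad\mathcal O=\{b\in D:|b-\beta|\ge Aw\},$$

$$\Gamma=\sup_DH-\sup_{\mathcal I}H,\qquad\Delta=\sup_{\mathcal I}H-\sup_{\mathcal O}H.$$

A supremum over the empty set is $-\infty$. Note that $\Delta\ge-\Gamma$.

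Suppose now that $w\le\eta\kappa$, and that $K$ exceeds a constant ensuring $Tw\ge1$. Consider the window

$$\mathcal W=\{|y-x'\beta|\le2w\},$$

which has probability $p\le\min(Cw,1/2)$. Generate the sample in two stages. First draw $\tilde Y_1,\ldots,\tilde Y_T$ from the conditional law given $\mathcal W^c$. Then, independently with probability $p$, replace each by a fresh draw from the conditional law given $\mathcal W$.

Let $\mathcal F$ be the $\sigma$-field generated by the first stage. Put $\bar H=E[H|\mathcal F]$, and define $\bar\Gamma$ from $\bar H$ as $\Gamma$ is defined from $H$. With $U=2\sup_D|H-\bar H|/K$, we have

$$|\Gamma-\bar\Gamma|\le KU,\qquad E[U^q|\mathcal F]\le C_q\quad\text{for all }q\ge1. \tag{A.9}$$

To obtain the moment bound, apply (A.1), given $\mathcal F$, to the differences between the summands of $H$ at $Y_t$ and at $\tilde Y_t$. Since $|\lambda(b)|\le C\kappa$ on $D$, they have envelopes $C\kappa1\{Y_t\in\mathcal W\}$. The number of observations in $\mathcal W$ is binomial with mean at most $CTw$.

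**LEMMA 1** *For $0<a\le cK$, one can construct a modified sample $Y^*$ with the following properties. Given $\mathcal F$, its law has a density $\ell$ with respect to the law of the original sample, and*

$$E[\ell^2|\mathcal F]\le e^{Ca^2}.$$

*Moreover, if $\Delta^*$ denotes $\Delta$ computed from $Y^*$, then*

$$P(\Delta^*\ge\Delta+aK\mid\mathcal F)\ge1-C(aK)^{-1/2}.$$

*Proof.* Put $\nu=4aK/(c_1\kappa)$ and $\delta=\nu/(\underline fTw)$. The restriction on $a$ ensures that $\delta\le1$. Set $\operatorname{sgn}0=1$.

Suppose that $\operatorname{sgn}(\xi_t)(y_t-x_t'\beta)\in[w,2w]$. Then, with probability $\delta\underline f/f(y_t|x_t,z_t)$ and independently over $t$, move $y_t$ to $y_t-3w\operatorname{sgn}(\xi_t)$. Leave everything else unchanged.

This lowers the conditional density of $y_t$ by $\delta\underline f$ on one interval of length $w$, and raises it by the same amount on another. Both intervals lie in the window. The $\chi^2$ divergence per observation, given $\mathcal F$, is therefore at most $2\underline f\delta^2w$. Hence

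$$E[\ell^2|\mathcal F]\le\exp(2\underline f\delta^2Tw)\le e^{Ca^2}.$$

Given $\mathcal F$, each observation is moved with probability $\nu/T$, and the pair $(x_t,z_t)$ of a moved observation has its unconditional law. Let $n$ be the number moved. By (A.1), (A.8) and Markov's inequality, with conditional probability at least $1-C\nu^{-1/2}$,

$$n\le2\nu\qquad\text{and}\qquad\inf_{|v|=1}\sum_{t\text{ moved}}|\xi_t|1\{|x_t'v|>2/A\}\ge c_1\nu/2. \tag{A.10}$$

The change in the criterion is

$$H^*(b)-H(b)=\sum_{t\text{ moved}}\operatorname{sgn}(\xi_t)\,\zeta(\lambda(b),z_t)\,\chi_t(b).$$

Here $\chi_t(b)\in\{0,1\}$ equals one if $|x_t'(b-\beta)|<w$ and zero if $|x_t'(b-\beta)|>2w$. On $\mathcal I$, every $\chi_t$ equals one. At a point of $\mathcal O$ in direction $v$ from $\beta$, $\chi_t$ vanishes whenever $|x_t'v|>2/A$. So on the event (A.10),

$$\inf_{\mathcal I}(H^*-H)-\sup_{\mathcal O}(H^*-H)\ge\frac{c_1\kappa\nu}2-2n\frac{c_1\kappa}{16}\ge\frac{c_1\kappa\nu}4=aK.$$

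Finally, $\nu\ge caK$ because $\kappa$ is bounded. ■

### A.3 The near maximizers

The quantities $\Gamma$, $\bar\Gamma$, $\Delta$ and $\mathcal F$ depend on $(\beta,K)$. For all $K\ge1$, define

$$N(K)=\int_DP(\Gamma\le K)\,d\beta.$$

**LEMMA 2** *There are constants $K_0$ and $C$ such that $N(K)\le Cw(K)^d$ for all $K\ge K_0$.*

*Proof.* If $w>\eta\kappa$, the bound follows from $N(K)\le\operatorname{vol}(D)$. Otherwise, put

$$\bar N(j)=\int_DP(\bar\Gamma\le jK)\,d\beta.$$

By (A.9), there is a constant $u_0$ with $P(U\le u_0|\mathcal F)\ge3/4$. Also, $\Gamma$ can only decrease when $K$, and with it the radius of $\mathcal I$, increases. Hence for $j\ge1$,

$$\bar N(j)\le\tfrac43N\big((j+u_0)K\big). \tag{A.11}$$

Next fix an integer $j_0\ge2$. On the event $\{\bar\Gamma\le j_0K\}\in\mathcal F$, we have $\Delta\ge-(j_0+u_0)K$ with conditional probability at least $3/4$. Apply Lemma 1 with $a=j_0+u_0+1$. If $K$ exceeds a constant $K_0$ depending on $j_0$, then $P(\Delta^*>0|\mathcal F)\ge1/2$ on this event. By the Cauchy–Schwarz inequality,

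$$P(\Delta>0|\mathcal F)\ge\tfrac14e^{-Ca^2}\qquad\text{on }\{\bar\Gamma\le j_0K\}.$$

Two points at distance at least $(A+1)w$ cannot both have $\Delta>0$, since the set $\mathcal I$ of each lies in the set $\mathcal O$ of the other. For every sample, therefore, the set of $\beta$ with $\Delta>0$ has volume at most $Cw^d$. Integrating over $\beta$ gives

$$\bar N(j_0)\le C(j_0)\,w^d. \tag{A.12}$$

If $\Gamma\le K$ and $\bar\Gamma>jK$, then $U>j-1$. Splitting according to the value of $\bar\Gamma$ and using (A.9) with $q=4d+4$, we get

$$N(K)\le\bar N(j_0)+C\sum_{j\ge j_0}j^{-q}\bar N(j+1). \tag{A.13}$$

Let $N^*=\sup_{K\ge K_0}N(K)/w(K)^d$. This is finite for each $T$, because $N(K)\le\operatorname{vol}(D)$. Since $w(jK)=j^2w(K)$, the bounds (A.11)–(A.13) yield

$$N^*\le C(j_0)+C\Big(\sum_{j\ge j_0}j^{2d-q}\Big)N^*.$$

The constant multiplying the sum does not depend on $j_0$ or $K_0$. Choose $j_0$ so that the coefficient of $N^*$ is at most $1/2$, and then choose $K_0$. This gives $N^*\le2C(j_0)$. ■

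Let

$$\mathcal N(K)=\{b\in D:H(b)\ge\sup_DH-K\}.$$

The next lemma says that an event which is unlikely at each fixed point is also unlikely around a near maximizer.

**LEMMA 3** *Let $K\ge K_0$ and $w\le\eta\kappa$. Let $E_\beta$, $\beta\in D$, be jointly measurable events determined by the sample, with $P(E_\beta|\mathcal F)\le\epsilon$. Then*

$$P\big(\text{for some }b\in\mathcal N(K),\ E_\beta\text{ holds for all }\beta\in D\text{ with }|\beta-b|<w\big)\le C\sqrt\epsilon.$$

*Proof.* On the displayed event, the set of $\beta$ for which both $\Gamma\le K$ and $E_\beta$ hold has volume at least $cw^d$.

If $\Gamma\le K$ and $\bar\Gamma\ge jK$, then $U\ge j-1$. By (A.9) and the Cauchy–Schwarz inequality,

$$P(E_\beta,\ U\ge j-1\mid\mathcal F)\le C\sqrt\epsilon\,(1+j)^{-q/2},\qquad q=4d+4.$$

By (A.11) and Lemma 2, $\bar N(j+1)\le C(1+j)^{2d}w^d$. Hence

$$\int_DP(\Gamma\le K,\ E_\beta)\,d\beta\le C\sqrt\epsilon\sum_{j\ge0}(1+j)^{-q/2}\bar N(j+1)\le C\sqrt\epsilon\,w^d.$$

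Markov's inequality completes the proof. ■

### A.4 Completion of the proof

Since $s\to\infty$, we have $R/\kappa\to0$ and $T\kappa^2\rho\to1$. Thus $D$ eventually contains each ball $|u|\le MR$. By (A.3) and (A.7), $\hat\beta\in\mathcal N(K)$ with probability arbitrarily close to one when $K$ is a large constant.

*Proof of (3.2).* Take $K$ large with $w\le\eta\kappa$, and apply Lemma 1 with $a=3K^{2\gamma-1}$. The total variation distance between the conditional laws of $Y^*$ and $Y$ is at most $(e^{Ca^2}-1)^{1/2}\le Ca$. Therefore

$$P(\Delta\ge-K^{2\gamma}|\mathcal F)\le P(\Delta^*>K^{2\gamma}|\mathcal F)+CK^{-\gamma}\le P(\Delta>K^{2\gamma}|\mathcal F)+C(K^{2\gamma-1}+K^{-\gamma}).$$

So the event $E_\beta=\{|\Delta|\le K^{2\gamma}\}$ has conditional probability at most $C(K^{2\gamma-1}+K^{-\gamma})$.

Suppose that $b,b'\in\mathcal N(K^{2\gamma})$ and $|b-b'|\ge(A+1)w$. For every $\beta\in D$ with $|\beta-b|<w$, we have $b\in\mathcal I$ and $b'\in\mathcal O$, so $E_\beta$ holds. Lemma 3 gives

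$$P\big(\operatorname{diam}\mathcal N(K^{2\gamma})>(A+1)w(K)\big)\le C(K^{2\gamma-1}+K^{-\gamma})^{1/2}.$$

This bound is trivial when $w>\eta\kappa$. Its right side is summable over $K=2^i$.

Consequently, with probability arbitrarily close to one for $i_0$ large, the following holds for all $i\ge i_0$: the set $\mathcal N(4^{i\gamma})$ contains $\hat\beta$ and has diameter at most $(A+1)4^i/(T\kappa^2)$. Together with (A.3), this gives, uniformly on $D$,

$$\hat Q(\hat\beta)-\hat Q(b)\ge c\,\big(|b-\hat\beta|/\rho\big)^\gamma-O_p(1).$$

Using a slightly larger exponent in place of $\gamma$ removes the constant $c$. Points outside $D$ were treated in Section A.1. This proves (3.2).

*Proof of (3.1).* Fix a large constant $K$. Then $\rho\le w\le\eta\kappa$ for large $T$, because $T\kappa^3\to\infty$. Let

$$E_\beta=\Big\{\sup_{|b-\beta|\le2w}|Z(b)-Z(\beta)|>MK\Big\}.$$

This event depends only on the observations in the window, so it is independent of $\mathcal F$. By (A.1), its probability is at most $C/M$.

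By Lemma 3, outside an event of probability $CM^{-1/2}$, whenever $\hat\beta\in\mathcal N(K)$ there is a $\beta$ within $w$ of $\hat\beta$ at which $E_\beta$ fails. The triangle inequality then gives

$$\sup_{|b-\hat\beta|\le\rho}|Z(b)-Z(\hat\beta)|=O_p(1). \tag{A.14}$$

Now write

$$H(b)=TQ(b)+\mathbb G(\beta_0,\lambda(b))+Z(b,\lambda(b)),$$

and let $b$ range over $|b-\hat\beta|\le\rho$. By (A.7), the first term varies by $O_p(TR\rho)=O_p(1)$. The second varies by $O_p(\sqrt T\rho)=O_p(1)$. By (A.2), the third equals $Z(b)+O_p(R\sqrt{TR})$, and $TR^3=T^{-1/2}+\kappa^2$ is bounded. Combining these facts with (A.14) and (A.3) proves (3.1). ■

## B Proof of Theorem 2

We have $\mathbb G(\beta_0,\lambda_0)=O_p(\sqrt T\kappa)$. By (A.3) and (A.7),

$$J=-2TQ(\beta_0)+O_p\big(\sqrt T\kappa+(1+s)^{2/3}\big).$$

The remainder is $o_p(\sqrt T+T\kappa^2)$, and $-Q(\beta_0)$ has order $\kappa^2$. Hence $\sqrt T+J\asymp_p1/\rho$.

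With probability tending to one, the ball of radius $\rho$ around $\hat\beta$ lies in $\mathcal B$. Theorem 1 therefore gives

$$\rho^de^{-O_p(1)}\le\int e^{\hat Q(\beta)-\hat Q(\hat\beta)}\pi(\beta)\,d\beta\le\rho^de^{O_p(1)}\int e^{-|v|^\gamma}dv.$$

This proves the expansion of $\log BF$. Dividing the pointwise bound from (3.2) by the lower bound above proves the statement about the quasi-posterior density.

For $GELBF$, write the inner integral as $e^{-\hat Q(\beta)}V(\beta)$. The following bounds hold with probability tending to one.

- Strong convexity gives $V(\beta)\le CT^{-r/2}$ for all $\beta$.
- On a small fixed ball around $\beta_0$, the minimizer $\hat\lambda(\beta)$ stays away from the boundary of $\Lambda$. There $\nabla^2_\lambda\hat Q\le CTI$ gives $V(\beta)\ge cT^{-r/2}$.
- For all $\beta$, the bound $|\nabla_\lambda\hat Q|\le CT$ and the convexity of $\Lambda$ give $V(\beta)\ge cT^{-r}$.

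Outside the small ball, (A.5) shows that $\hat Q(\beta)\le\hat Q(\hat\beta)-cT$ with probability tending to one. That region is therefore negligible in both $BF$ and $GELBF$. It follows that $GELBF\asymp_pT^{r/2}BF$. ■

## C Proofs of Theorems 3 and 4

We first derive the cube root limit that we need. Suppose that $s\to\infty$. Every subsequence has a further subsequence along which the following two limits hold. The matrices $-\nabla^2Q(\beta_0)$ converge to a positive definite matrix $\mathcal A$. The measures

$$\mu_T(dx)=E\big[\xi_t^2f(x_t'\beta_0|x_t,z_t)\,1\{x_t\in dx\}\big]$$

converge weakly to a finite measure $\mu$ on the unit ball. By Assumptions 2 and 3, $\Sigma=\int xx'\mu(dx)$ is positive definite. It suffices to argue along such a subsequence.

Consider the process $u\mapsto Z(\beta_0+Ru)/(TR^2)$ on a compact set. Its summands are uniformly $o(1)$, and their squared envelopes have bounded total expectation. Since $\kappa^2/(TR^3)\to1$, the variance of its increment between $u$ and $v$ converges uniformly to $\int|x'(u-v)|\,\mu(dx)$.

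By the functional central limit theorem for manageable arrays (Pollard (1990), Theorem 10.6), the process converges weakly, uniformly on compact sets, to the continuous Gaussian process

$$X(u)=\int\big(1\{\varepsilon\le x'u\}-1\{\varepsilon\le0\}\big)\,\mathbb W(d\varepsilon,dx).$$

Here $\mathbb W$ is white noise with intensity $d\varepsilon\,\mu(dx)$. By (A.4),

$$\frac{\hat Q(\beta_0+Ru)-\hat Q(\beta_0)}{TR^2}\ \Rightarrow\ \mathcal Z(u)=X(u)-\tfrac12u'\mathcal Au.$$

The process $X$ has stationary increments, all of positive variance, and is self-similar with index $1/2$. Hence $\mathcal Z$ tends to $-\infty$ at infinity and has an almost surely unique maximizer $u^*$ (Kim and Pollard (1990), Lemmas 2.5 and 2.6). Using (A.6) to restrict attention to compact sets, we obtain

$$\frac{\hat\beta-\beta_0}R\Rightarrow u^*,\qquad\text{and, if }\beta_0\in\mathcal V,\quad\frac{LR}{TR^2}\Rightarrow\max_{\mathbb R^d}\mathcal Z-\max_{\mathcal V}\mathcal Z. \tag{C.1}$$

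The next lemma adapts the Cameron–Martin argument of Cattaneo, Cox, Jansson and Nagasawa (2025). We shift by linear functions only, so the quadratic drift need not belong to the Cameron–Martin space.

**LEMMA 4** *For every proper linear subspace $\mathcal V$, $P(u^*\in\mathcal V)=0$.*

*Proof.* By completing the square and using stationarity of increments, the maximizer of $\mathcal Z(u)+h'\mathcal Au$ has the law of $u^*+h$.

Shift the white noise by the function $x'\Sigma^{-1}\mathcal Ah\,1\{|\varepsilon|\le M\}$. On the ball $|u|\le M$, this adds exactly $h'\mathcal Au$ to $X(u)$. The shift has $L^2$ norm $O(|h|)$. So the laws of the two processes, restricted to this ball, merge in total variation as $h\to0$.

For $M$ large, both maximizers lie in the ball with probability close to one, uniformly in $|h|\le1$. Hence

$$P(u^*+h\in\mathcal V)\to P(u^*\in\mathcal V)\qquad\text{as }h\to0.$$

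Take $h=h_0/n$ with $h_0\notin\mathcal V$. The events on the left are disjoint for different $n$, so their probabilities tend to zero. ■

*Proof of Theorem 3.* For $k\ge1$, the restricted model satisfies Assumptions 1–3, with $x_t$ replaced by its projection on $\mathcal V$ and with the same $\lambda_0$. Applying Theorem 2 to both models gives

$$\log OR=LR+(d-k)\log\rho+O_p(1).$$

For $k=0$, the same formula follows from Theorem 2 and the bounds on $V(\beta_0)$ in Appendix B. This is the stated expansion.

Since $0\le LR\le\hat Q(\hat\beta)-\hat Q(\beta_0)$, the upper bound on $LR$ follows from (A.7). If $s\to\infty$, uniqueness of $u^*$ and Lemma 4 show that the second limit in (C.1) is almost surely positive. Thus $LR\asymp_pTR^2$, and $TR^2/s^{2/3}\to1$.

Finally,

$$\tfrac12\log T\le-\log\rho\le\log T+C,\qquad\frac{s^{2/3}}{\log T}=\Big(\frac\kappa{\kappa^*_T}\Big)^{4/3}.$$

In case 1 the penalty dominates $LR$, and in case 2 $LR$ dominates the penalty. ■

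*Proof of Theorem 4.* By the density bound in Theorem 2, both endpoints of the interval equal $a'\hat\beta+O_p(\rho)$. The same bound shows that the quasi-posterior density of $a'(\beta-\hat\beta)/\rho$ is uniformly $O_p(1)$. The length of the interval is therefore $\asymp_p\rho$, and $T\kappa^2\rho\to1$.

By (C.1) and Lemma 4, applied to the subspace orthogonal to $a$, we have $|a'(\hat\beta-\beta_0)|\asymp_pR$. Here $R/(\kappa^2/T)^{1/3}\to1$. Since $\rho/R=(1+s)^{-4/3}\to0$, the interval contains $a'\beta_0$ with probability tending to zero. ■
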